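# Constrained Hierarchical Clustering: An Optimal Approximation for Disagreements

Claude

*Autonomous unpublished manuscript*

## Abstract

In Constrained Ultrametric Violation Distance, every pair of points comes with a target distance, a lower bound and an upper bound. The task is to find an ultrametric (a hierarchical clustering) that obeys all bounds and misses as few targets as possible. With two distance values this is Constrained Correlation Clustering, whose approximation threshold was recently shown to be $2$ under the Unique Games Conjecture.

We show that the threshold remains $2$ for hierarchies of any depth. For every fixed $\varepsilon>0$ we give a randomized polynomial-time $(2+\varepsilon)$-approximation that handles any number of distinct distances and arbitrary lower and upper bounds. The best published factor we know of was $5$, even without constraints.

The algorithm cuts the hierarchy into windows of comparable cluster sizes and rounds one relaxation window by window. The loss does not grow with the depth, because a single potential pays for enforcing the constraints at all levels.

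## 1 Introduction

A hierarchical clustering groups a set of points at every resolution at once. It is described by an *ultrametric*: a distance function $U$ with $U(uw)\le\max\{U(uv),U(vw)\}$, where $U(uv)$ is the height at which $u$ and $v$ first share a cluster. Fitting an ultrametric to measured distances is a basic task in data analysis and in the reconstruction of evolutionary trees.

When some measurements are corrupted, it is natural to change as few of them as possible. This is *Ultrametric Violation Distance*, introduced by Cohen-Addad, Fan, Lee and de Mesmay [CFLM22]. On inputs with two distinct distances it is Correlation Clustering.

In the *constrained* problem, each pair also has a lower and an upper bound that the output must respect, as in the model of Farach, Kannan and Warnow [FKW95]. A lower bound is a cannot-link constraint up to a given height, and an upper bound is a must-link constraint from a given height on. With two distance values we obtain Constrained Correlation Clustering.

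### 1.1 Previous Results

Van Zuylen and Williamson [vZW09] gave a $3$-approximation for Constrained Correlation Clustering. Azizeddin, Kipouridis and Varma [AKV26] lowered the factor below $16/7$. They also ruled out any factor below $2$ under the Unique Games Conjecture (UGC), as did Cao and Xu [CX26a] and Adriaens [Adr26] independently. Cao and Xu [CX26b] then closed the gap with a $(2+\varepsilon)$-approximation.

Less is known for hierarchies. For unconstrained Ultrametric Violation Distance, the constant factor of [CFLM22] was reduced to $5$ by Charikar and Gao [CG24]. An, Kao, Lee and Lee [AKLL25] obtained the same factor deterministically. Fomin, Golovach and More [FGM26] consider lower and upper bounds from the parameterized viewpoint. The lack of optimal algorithms for constrained hierarchical clustering is pointed out in [AKV26].

### 1.2 Our Contribution and Techniques

We determine the approximation threshold of the constrained problem.

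**Theorem 1.1.** *For every fixed $\varepsilon>0$ there is a randomized algorithm for Constrained Ultrametric Violation Distance that always outputs a feasible ultrametric, and whose expected cost is at most $(2+\varepsilon)\,\mathsf{OPT}$. Its expected running time is $n^{2^{O(1/\varepsilon)}}$, regardless of the number of distinct distances.*

The lower bound of $2$ for two distance values shows that this is optimal under the UGC. The choice of objective matters. If the total error replaces the number of disagreements, the same constraints admit no constant factor under the UGC (Proposition 3.2).

**Paying for the constraints.** Our starting point is the plan of [CX26b]. One samples candidate clusters from a strong relaxation and removes their conflicts by *Repulsion*, which repeatedly splits a cluster according to conflict with one chosen point.

In a hierarchy, a split at one level also cuts clusters at all lower levels. Moreover, a pair can be wrong because it is too close or because it is too far. We give every pair a surcharge that depends on the fractional probability of being at most as far apart as in the candidate. Repulsion can be run so that the surcharges of the cut pairs have a nonnegative sum, over all levels together. We then show, pair by pair, that cost plus surcharge is at most twice the fractional cost.

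**Handling unbounded depth.** A relaxation of polynomial size can describe a cluster together with its large subclusters, but not a whole deep hierarchy. We therefore use a crude solution to cut the instance into *windows*, in each of which the relevant cluster sizes differ by a bounded factor. A shifting argument makes the damage at window boundaries negligible.

The windows cannot be treated as separate instances, since one corrupted pair may appear in $\Omega(\log n)$ of them. Instead they share one fractional solution, and the analysis follows each pair through all its windows.

**Keeping errors relative.** An error of $\varepsilon s^2$ on a cluster of size $s$ is too large, because the optimum may pay almost nothing there. Our relaxation limits how often a point deviates from its position in the crude solution. We prove that the sampling error is small relative to these deviations. The sampling follows the hierarchy of must-link constraints, so upper bounds hold exactly.

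Several tools are borrowed. Repulsion is from [CX26b]. Assigning each point to the first sampled set that contains it is the set-based rounding of [CLLN23, CCL+24], which goes back to [KT02]. Reducing correlations by conditioning is due to [BRS11, RT12] and entered Correlation Clustering in [CLN22]. Shifting is due to [HM85, Bak94].

### 1.3 Related Work

For the total error, Ailon and Charikar [AC11] gave an $O(\log n\log\log n)$-approximation. Constant factors are known without constraints [CDK+24, AKLL25]. Das, Kipouridis and Spoerhase [DKS26] study the number of disagreements for tree metrics under constraints.

### 1.4 Organization

Section 2 fixes notation and Section 3 contains the lower bounds. Section 4 develops Repulsion and the windows. Section 5 builds the relaxation and samples from it. Section 6 presents the rounding and proves Theorem 1.1.

## 2 Preliminaries

Let $n=|V|$, write $uv$ for an unordered pair, and let $(x)_+=\max\{x,0\}$. Ultrametrics are positive on distinct points and zero on equal points.

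**Definition 2.1 (Constrained Ultrametric Violation Distance).** We are given a positive target $D(uv)$ and bounds $L(uv)\ge0$ and $S(uv)\in(0,\infty]$ for each pair. An ultrametric $U$ is *feasible* if $L\le U\le S$. It *violates* $uv$ if $U(uv)\ne D(uv)$. The goal is to find a feasible $U$ minimizing $\mathsf{cost}(U)$, the number of violated pairs.

Round every distance of a feasible solution up to the next finite input value, or down to the largest one if there is no next value. This preserves feasibility and violates no new pair. Replacing values by their ranks, we may therefore assume that all inputs and outputs lie in $\{1,\dots,\ell\}$, where $\ell=O(n^2)$.

Replace $S(uv)$ by the minimum, over all paths from $u$ to $v$, of the largest value of $S$ on the path. This does not change the feasible set, and it makes $S$ an ultrametric. The instance is feasible exactly when $L\le S$, which we assume.

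An ultrametric $U$ *joins* $u$ and $v$ at level $t$ if $U(uv)\le t$. The classes of this relation are its *clusters* at level $t$. The clusters of $S$ at level $t$ are the *$t$-supernodes*.

**The standard LP.** The variable $y_{uv}(t)\in[0,1]$, for $0\le t\le \ell$, indicates that $u$ and $v$ are joined at level $t$ (compare [AC11, CG24]). We minimize the sum over all pairs of
$$\mathsf{lp}(uv)=1-y_{uv}(D(uv))+y_{uv}(D(uv)-1).$$
We require that $y_{uv}(t)$ is nondecreasing in $t$, equals $0$ for $t<L(uv)$, equals $1$ for $t\ge S(uv)$, and satisfies
$$y_{uv}(t)+y_{vw}(t)\le 1+y_{uw}(t).\tag{1}$$

**The surcharge function.** For $x\in[0,1]$ let
$$\gamma(x)=\frac{1-2x}{\max\{x,1-x\}}.$$
It decreases from $1$ to $-1$, is $4$-Lipschitz, and satisfies $\gamma(x)+\gamma(1-x)=0$. The factor $2$ comes from the following inequality.

**Lemma 2.2.** *If $0\le a\le m\le1$ and $0\le c\le m-a$, then*
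$$1-m(m-a-c)+a+c\,\gamma(m)+(\tfrac12-m)_+\,\gamma(m)\le 2(1-m+a).$$

*Proof.* The left side is linear in $c$, so we check the endpoints.

For $c=0$ it is at most $1-m^2+2a+(\frac12-m)_+$. This suffices because $(\frac12-m)_+\le(1-m)^2$.

For $c=m-a$ it is at most $1+2a+\max\{m,\frac12\}\gamma(m)$. The last term equals $1-2m$ when $m\ge\frac12$. Otherwise it equals $\frac{1-2m}{2(1-m)}\le 1-2m$. ∎

## 3 Hardness of Approximation

Cluster Deletion asks to delete the fewest edges of a graph so that a disjoint union of cliques remains. Under the UGC it is NP-hard to approximate within any constant below $2$ [AKV26, CX26a, Adr26]. It is the case of Definition 2.1 with $D=1$ on edges, $D=L=2$ on non-edges, and no other constraints.

**Corollary 3.1.** *Under the UGC, Constrained Ultrametric Violation Distance is NP-hard to approximate within $2-\varepsilon$, for every $\varepsilon>0$.*

The next observation explains why we count disagreements. It is not used later.

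**Proposition 3.2.** *Under the UGC, minimizing $\sum_{uv}|U(uv)-D(uv)|$ over feasible ultrametrics is NP-hard to approximate within any constant.*

*Proof.* This hardness holds for unweighted Multicut [CKK+06]. Given a Multicut instance, create a point for each vertex $x$, and a point $(x,e)$ for each edge $e$ at $x$. Let $n$ be the number of points. Set $D=1$ between the two points of each edge and $D=2$ elsewhere. Impose the upper bound $2$ between $x$ and $(x,e)$, and the lower bound $2+n^{-2}$ on each terminal pair.

Given a multicut of size $k$, use distance $1$ for each uncut edge, $2$ for other pairs in a common component, and $2+n^{-2}$ across components. The total error is at most $k+1$. Conversely, in a feasible ultrametric, the edges whose two points are at distance more than $2$ form a multicut. Each contributes more than $1$ to the error. ∎

## 4 Algorithmic framework

### 4.1 Repulsion in a hierarchy

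We apply the averaging argument of [CX26b] level by level.

**Lemma 4.1.** *Let $y$ be feasible for the standard LP, let $\alpha\in[0,1)$, and call $uv$ hostile at level $t$ if $y_{uv}(t)\le\alpha$. Let $T\le h$ be an integer ultrametric on a subset of $V$. Suppose numbers $g_{uv}(t)$ satisfy the following whenever $1\le t<h$ and $T$ joins the points involved at level $t$:*

1. *if $uw$ is hostile at level $t$, then $g_{uw}(t)\ge0$;*
2. *if $uw$ is hostile at level $t$ and $uv,vw$ are not, then $g_{uv}(t)+g_{vw}(t)\ge0$.*

*Then we can compute in polynomial time an ultrametric $T'$ with $T\le T'\le\min\{h,\max\{T,S\}\}$ that joins no hostile pair at any level below $h$, and satisfies*
$$\sum_{uv:\,T'(uv)>T(uv)}g_{uv}(T'(uv)-1)\ge0.$$
*In particular, $T'\ge\min\{L,h\}$.*

We say that the pairs with $T'(uv)>T(uv)$ are *cut*.

*Proof.* Process the levels $t=h-1,\dots,1$. Suppose a current level-$t$ cluster $C$ contains a hostile pair. For $c\in C$, let $H_c$ be the set of points of $C$ hostile to $c$, and let
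$$\Gamma(c)=\sum_{v\in C\setminus H_c}\ \sum_{w\in H_c}g_{vw}(t).$$
In $\sum_c\Gamma(c)$, a term $(c,v,w)$ with $vw$ hostile is nonnegative. Every other term pairs with $(w,v,c)$, and the two have nonnegative sum by condition 2. Hence some $c$ with $H_c\ne\emptyset$ has $\Gamma(c)\ge0$. Set all distances between $H_c$ and $C\setminus H_c$ to $t+1$, and repeat.

Each step produces an ultrametric and leaves higher levels unchanged. A pair is changed at most once, which gives the displayed inequality. If $S(uv)\le t$, then (1) shows that $u$ and $v$ are hostile to the same points at level $t$. So they are not separated at that level. ∎

**Lemma 4.2.** *A feasible ultrametric of cost at most $9\,\mathsf{OPT}$ can be computed in polynomial time.*

*Proof.* Apply Lemma 4.1 to an optimal $y$, with $\alpha=1/3$, $h=\ell$ and $T\equiv1$. Let $g_{uv}(t)=0$ for hostile pairs and $g_{uv}(t)=2-3y_{uv}(t)$ otherwise. Condition 2 follows from (1).

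Let $\mu_{uv}$ be the first level at which $y_{uv}>1/3$. Then $T'\ge\mu$. Pairs cut at a level below $\mu_{uv}$ contribute zero to the sum in Lemma 4.1. So the number of pairs with $T'>\mu$ is at most $\sum_{uv}3(1-y_{uv}(\mu_{uv}))$. Consequently
$$\mathsf{cost}(T')\le\sum_{uv}\Big(\mathbf 1[\mu_{uv}\ne D(uv)]+3(1-y_{uv}(\mu_{uv}))\Big).$$
If $\mu_{uv}=D(uv)$, the summand is at most $3\,\mathsf{lp}(uv)$. Otherwise it is at most $3$, and $\mathsf{lp}(uv)\ge1/3$. ∎

### 4.2 Windows

Let $T_0$ be the solution from Lemma 4.2, let $Z=\mathsf{cost}(T_0)$, and let $T_*$ be an optimal solution. Write $B_0(v,t)$ and $B_*(v,t)$ for their level-$t$ clusters containing $v$.

Let $e^0_v$ count the pairs at $v$ violated by $T_0$. Let $e_v$ be $e^0_v$ plus the corresponding count for $T_*$. Thus $\sum_v e^0_v=2Z$ and $\sum_v e_v\le4Z$. The algorithm uses only $T_0$ and $e^0$.

**Lemma 4.3.** *The sets $B_0(v,t)$ and $B_*(v,t)$ differ in at most $e_v$ points. If exactly one of $T_0,T_*$ joins $u$ and $v$ at level $t$, then both of these sets have size at most $e_u+e_v$.*

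*Proof.* A pair on which $T_0$ and $T_*$ differ is violated by at least one of them. This gives the first statement.

For the second, take $x$ in either set, and suppose the two solutions agree at level $t$ on both $ux$ and $vx$. Then both join $x$ to $v$. One of them joins $u$ to $v$, so both join $u$ to $x$. Hence both join $u$ to $v$, a contradiction. So every such $x$ is counted by $e_u$ or $e_v$. ∎

**Units.** For a power of two $s\ge1$, let $h_s(v)$ be the first level $t$ with $|B_0(v,t)|>s$, or $\ell$ if there is none. The *$s$-unit* of $v$ is its $(h_s(v)-1)$-supernode.

Since $T_0\le S$, this unit lies in $B_0(v,h_s(v)-1)$, on which $h_s$ is constant. So the $s$-units partition $V$, and the partition gets coarser as $s$ grows. An $s$-unit $A$ is *light* if $\sum_{v\in A}e^0_v\le s|A|$, and *heavy* otherwise.

**The tree of windows.** Fix an integer $q=\Theta(1/\varepsilon)$ and an offset $\sigma\in\{0,\dots,q-1\}$, and put $K=2^q$. The *scales* are the numbers $2^j$ with $j\in\mathbb Z$ and $j\equiv\sigma\pmod q$.

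A window $W=(G,h,s)$ has a point set $G$, a *cap* $h$ and a scale $s$. The root is $(V,\ell,s)$, where $s$ is the least scale that is at least $n$. Whenever we discuss a window of scale $s$, we write $s'=s/K$.

If $s'<1$, the window has no children. Otherwise take the points of $G$ in light $s'$-units, and group them by the level $h'=h_{s'}(v)$ and the cluster $B_0(v,h')$. Each group $G'$ gives a child $(G',h',s')$.

The *floor* $f(v)$ of a point of $G$ is the cap of the child containing it, or $0$ if it is in no child. Put $f(uv)=\max\{f(u),f(v)\}$. Windows of the same scale are disjoint, and every window has the following properties.

* **(W1)** $G$ is a union of light $s$-units, called the units of $W$. They are $(h-1)$-supernodes. Each $v\in G$ has $|B_0(v,h-1)|\le s$. If $W$ is not the root, $G$ lies in one level-$h$ cluster of $T_0$, whose size exceeds $s$.
* **(W2)** If $S(uv)<f(uv)$, then $u$ and $v$ lie in a common child. Indeed, they share an $s'$-unit.
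* **(W3)** Let $N(v)$ consist of $B_0(v,h-1)$ and all $x$ with $D(vx)<h$. Every unit $A$ of $W$ has $\sum_{v\in A}|N(v)|\le2s|A|$. Indeed, $|N(v)|\le s+e^0_v$.

Call $v$ *$s$-bad* if $e_v\ge s/4$, or if $s\ge1$ and its $s$-unit is heavy. Let $\mathrm{Bad}_s$ be the set of such points.

**Lemma 4.4.** *For some offset, $\beta:=\sum_{\text{scales }s}s\,|\mathrm{Bad}_s|\le36Z/q$.*

*Proof.* It suffices to bound the sum over all powers of two by $36Z$. The condition $e_v\ge s/4$ contributes at most $8\sum_ve_v\le32Z$.

For the other condition, let $s(v)$ be the largest $s$ for which the $s$-unit of $v$ is heavy, or $0$ if there is none. The point $v$ contributes at most $2s(v)$. For $s\ge1$, the set $\{v:s(v)=s\}$ is a union of heavy $s$-units. Hence $\sum_v s(v)\le\sum_ve^0_v=2Z$. ∎

## 5 The relaxation

### 5.1 Definition

Fix a window $W=(G,h,s)$. A *type* $\tau$ describes one cluster at level $h-1$ together with its large subclusters. It consists of:

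* between $1$ and $4K$ *landmarks* $p_i\in V$, each with a level $t_i\in\{1,\dots,h-1\}$;
* an integer ultrametric on the landmarks, with values below $h$;
* at most $2K+1$ *seeds* in $G$.

The *skeleton* of $\tau$ has nodes $(i,t)$ for $t_i\le t<h$. Nodes $(i,t)$ and $(j,t)$ are identified if the distance between $p_i$ and $p_j$ is at most $t$. The parent of $(i,t)$ is $(i,t+1)$. This is a tree with at most $4K$ leaves, rooted at level $h-1$.

A point $p$ *catches* a unit $A$ of $W$ if $|N(p)|\le4Ks$ and $|N(p)\cap A|\ge|A|/(2K)$. The *domain* $\Omega_\tau$ is the union of the units caught by the seeds. Each seed catches at most $8K^2s$ points, so
$$|\Omega_\tau|\le24K^3s.\tag{2}$$

A *label* of $v\in\Omega_\tau$ is either empty, or consists of a node at level at least $f(v)$ and all its ancestors. Points outside the domain have the empty label.

The *prediction* for $v$ is the set of nodes $(i,t)$ with $\max\{T_0(vp_i),f(v)\}\le t$, where each node is represented by its least index $i$. A point of the domain *deviates* if its label differs from its prediction.

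**Variables.** We keep the variables, constraints and objective of the standard LP. For each type of each window, we add a weight $z_\tau\in[0,1]$ and Sherali–Adams variables.

The latter give a distribution on the labels of every set of at most $M+1$ points of $\Omega_\tau$, with consistent marginals. Here $M=8K/\theta^3$ and $\theta=1/(qK^6)$. We write $\Pr_\tau$ for these distributions. The actual variables are the products $z_\tau\Pr_\tau[\cdot]$, so all constraints below are linear.

For $u,v\in G$ and $0\le t<h$, define
$$y^W_{uv}(t)=\begin{cases}0&\text{if }t<f(uv),\\ 1&\text{if }t\ge\max\{f(uv),S(uv)\},\\ \sum_\tau z_\tau\Pr_\tau[\text{the labels of }u,v\text{ share a level-}t\text{ node}]&\text{otherwise.}\end{cases}$$

A pair in $G$ *skips* $W$ if it lies in a common child whose cap is also $h$. It is *pending* in $W$ if it lies in a common child whose cap $h'$ satisfies $D(uv)<h'<h$. It is *at home* in $W$ if $D(uv)<h$ and it neither skips nor is pending. Set
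$$\mathsf{loss}^W_{uv}=\begin{cases}1-y^W_{uv}(h')&\text{if }uv\text{ is pending},\\ y_{uv}(D(uv))-y^W_{uv}(D(uv))&\text{if }uv\text{ is at home},\\0&\text{otherwise.}\end{cases}$$

**Constraints.**

* **(C1)** If $S(uv)\le t$, the labels of $u$ and $v$ contain the same level-$t$ nodes with probability one.
* **(C2)** In each window, every point $v$ has $\sum_\tau z_\tau\Pr_\tau[v\text{ has a nonempty label}]\le1$.
* **(C3)** $y^W_{uv}(t)\le y_{uv}(t)$ whenever the left side is defined.
* **(C4)** $\sum_W\sum_{uv}\mathsf{loss}^W_{uv}\le324Z/q$.
* **(C5)** $\sum_{W=(G,h,s)}s\sum_\tau z_\tau\sum_{v\in\Omega_\tau}\Pr_\tau[v\text{ deviates}]\le288K^2Z$.

There are $O(n\log n)$ windows, so the LP has size $n^{\mathrm{poly}(K)}$.

### 5.2 The optimum is a feasible solution

**Lemma 5.1.** *For the offset of Lemma 4.4, the relaxation has a solution of value $\mathsf{OPT}$.*

*Proof.* Let $y$ be the indicator vector of $T_*$.

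**Construction.** Fix a scale $s$. Call a cluster of $T_*$ at a positive level *big* if it has more than $s'/2$ points. The inclusion-minimal big clusters are disjoint. Choose one landmark in each, outside $\mathrm{Bad}_{s'}$ if possible. Its level is the first positive level at which that cluster appears.

A *block* of a window $W=(G,h,s)$ is a big level-$(h-1)$ cluster $B$ of $T_*$ that meets $G$ and has $|B|\le2s$. It contains at most $4K$ landmarks. Take these landmarks, with their distances in $T_*$. The skeleton nodes then correspond to the big clusters inside $B$, at each level below $h$.

The first seed is a point of $(B\cap G)\setminus\mathrm{Bad}_{s'}$, if one exists. We choose $2K$ further seeds below.

Give the resulting type weight $1$, and give all types not arising from blocks weight $0$. Label each point $v$ of the domain by the nodes at levels at least $f(v)$ whose clusters contain $v$. Constraints (C1)–(C3) follow from $T_*\le S$, (W1), (W2), and the disjointness of the blocks of a window.

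**Choice of seeds.** We claim that the seeds can be chosen so that at most $3s'|\mathrm{Bad}_{s'}\cap B\cap G|$ pairs in $B\cap G$ have target below $h$ and an endpoint outside the domain.

The set $B\cap G$ is a union of units. Suppose one of them, $A$, contains a point $x\notin\mathrm{Bad}_{s'}$. The first seed $p$ exists, and $e_p+e_x<s'/2<|B|$. By Lemma 4.3, $T_0$ joins $p$ and $x$ at level $h-1$. Thus $A\subseteq N(p)$ and $|N(p)|\le 2s$, so $p$ catches $A$.

Now let $A\subseteq B\cap G$ be a unit contained in $\mathrm{Bad}_{s'}$, and suppose $k$ points of $B\cap G$ catch it. By (W3), at most $4s^2/(4Ks)=s'$ points of $B\cap G$ have $|N(p)|>4Ks$. Therefore
$$\sum_{p\in B\cap G}|N(p)\cap A|\le(k+s')|A|+2s\cdot\frac{|A|}{2K}=(k+2s')|A|.$$
Choose the $2K$ further seeds independently and uniformly from $B\cap G$. They all fail to catch $A$ with probability at most $(1-k/(2s))^{2K}\le e^{-k/s'}$. Since $(k+2s')e^{-k/s'}\le3s'$, the claimed bound holds in expectation. Fix seeds that attain it.

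**Constraint (C4).** Every loss is $0$ or $1$. We show that each pair of loss $1$ in $W$ belongs to one of three classes.

* **(a)** For $W$ or one of its children, an endpoint lies in a unit consisting entirely of points that are bad at that window's scale, and the target is below that window's cap. By (W3), there are at most $2s|\mathrm{Bad}_s\cap G|+2s'|\mathrm{Bad}_{s'}\cap G|$ such pairs.
* **(b)** An endpoint is $s'$-bad, and both lie in a cluster of $T_*$ of size at most $2s'$. The clusters containing a point are nested, so there are at most $2s'|\mathrm{Bad}_{s'}\cap G|$ such pairs.
* **(c)** Both endpoints lie in a block, one is outside its domain, and the target is below $h$. There are at most $3s'|\mathrm{Bad}_{s'}\cap G|$ such pairs.

Summing over the windows then gives a total loss of at most $9\beta\le324Z/q$.

First suppose $uv$ is pending and $T_*(uv)>h'$. By (W1), both points lie in a level-$h'$ cluster $C$ of $T_0$ with $|C|>s'$. For one of them, say $u$, the set $B_*(u,h')$ contains at most half of $C$. Every $x$ in the $s'$-unit of $u$ then has $e_x\ge s'/2$. So the pair is in class (a).

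In all other cases, let $t=h'$ if the pair is pending, and $t=D(uv)$ if it is at home. Then $T_*(uv)\le t<h$ and $y^W_{uv}(t)=0$. Assume $f(u)\ge f(v)$.

*Case 1: $t<f(u)$.* The pair is at home, $u$ lies in a child, and $v$ does not lie in that child. Let $Q=B_*(u,f(u)-1)$, which contains $v$.

If $|Q|>2s'$, the whole $s'$-unit of $u$ is $s'$-bad, because $|B_0(u,f(u)-1)|\le s'$. This is class (a).

Suppose $|Q|\le2s'$. If $v$ is in no child, its $s'$-unit is heavy, and the pair is in class (b). Otherwise $T_0$ separates $u$ and $v$ at level $t'=\max\{f(v),f(u)-1\}$. Indeed, if the floors are equal, being joined would put them in the same child. If the floors differ, then $|B_0(u,t')|\le s'<|B_0(v,t')|$. Since $T_*$ joins them at level $t'$, Lemma 4.3 gives $e_u+e_v\ge|B_0(v,t')|>s'$. This is class (b).

*Case 2: $t\ge f(u)$.* Let $B=B_*(u,h-1)$. If $|B|>2s$, the whole $s$-unit of $u$ is $s$-bad, which gives class (a).

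If $|B_*(u,t)|\le s'/2$, then $s'>1$. Either the $s'$-unit of $u$ is heavy, or $u$ lies in a child and $|B_0(u,t)|>s'$. In both cases $u$ is $s'$-bad, which gives class (b).

Otherwise $B$ is a block and $B_*(u,t)$ gives a level-$t$ node of its skeleton. Since $y^W_{uv}(t)=0$, an endpoint is outside the domain. This is class (c).

**Constraint (C5).** Fix a scale $s$. We count the pairs $(v,B)$ such that $v$ deviates in the block $B$ of its window at this scale.

For such a pair, there are a landmark $p\in B$ and a level $t<h$ such that $B_*(p,t)$ is big and exactly one of $T_0,T_*$ joins $v$ and $p$ at level $t$. By Lemma 4.3, $v$ or $p$ is $s'$-bad.

An $s'$-bad landmark comes from a minimal big cluster whose points are all $s'$-bad. So there are at most $2|\mathrm{Bad}_{s'}|/s'$ such landmarks. For each of them, $v$ shares with it a cluster of $T_*$ of size at most $2s$, or a cluster of $T_0$ of size at most $s$. This leaves at most $3s$ choices for $v$, and $v$ and $p$ determine $B$. We obtain at most $6K|\mathrm{Bad}_{s'}|$ pairs.

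If $p$ is not $s'$-bad, then $v$ is. Either $v\in B$, or $p\in B_0(v,h-1)$. By Lemma 4.3, at most one block has a landmark in $B_0(v,h-1)\setminus\mathrm{Bad}_{s'}$. We obtain at most $2|\mathrm{Bad}_{s'}|$ further pairs.

The left side of (C5) is therefore at most $\sum_s 8Ks|\mathrm{Bad}_{s'}|\le8K^2\beta\le288K^2Z$. ∎

### 5.3 Sampling pieces

A *piece* of a window $(G,h,s)$ is a pair $(X,T)$. Here $X\subseteq G$ is a union of units, and $T$ is an integer ultrametric on $X$ with
$$f(uv)\le T(uv)\le\min\{h,\max\{S(uv),f(uv)\}\}.$$
A piece may violate lower bounds.

**Lemma 5.2.** *Given a feasible solution of the relaxation, we can assign nonnegative weights to the pieces of each window so that the following hold.*

1. *The pieces containing any given point of the window have total weight $1$.*
2. *The total weight is polynomially bounded, and a piece can be drawn in proportion to its weight in expected polynomial time.*
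3. *For $t<h$, let $\tilde y^W_{uv}(t)$ be the weight of the pieces that join $u$ and $v$ at level $t$. Let $\mathsf{err}^W_{uv}=\max_{t<h}|\tilde y^W_{uv}(t)-y^W_{uv}(t)|$. Then $\sum_W\sum_{uv}\mathsf{err}^W_{uv}=O(Z/q)$.*

*Proof.* **Construction.** Each type $\tau$ with nonempty domain $\Omega$ spreads its weight $z_\tau$ according to the following experiment.

Choose $k$ uniformly from $\{0,\dots,M-1\}$. Choose $k$ independent uniform points of $\Omega$, sample their labels, and condition on the outcome. Call all this information $\mathcal F$. Let $I_{va}$ indicate that the label of $v$ contains the node $a$, and put $\pi_v(a)=\Pr_\tau[I_{va}=1\mid\mathcal F]$.

Now move the supernodes down the skeleton. Each unit in $\Omega$ independently enters the root with probability $\pi_v(\text{root})$, where $v$ is any of its points. When a $(t+1)$-supernode has entered a node $a$, its $t$-supernodes proceed independently. The one containing $v$ enters the child $a'$ with probability $\pi_v(a')/\pi_v(a)$, and stops with the remaining probability. By (C1) this is well defined. Each point $v$ visits each node $a$ with probability $\pi_v(a)$.

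Let $X$ be the set of points that enter the root. Let $T(uv)$ be the least $t\ge f(uv)$ such that $S(uv)\le t$ or both points visit a common level-$t$ node. For each $t$, this relation partitions the points with floor at most $t$, and these partitions are nested. Hence $(X,T)$ is a piece.

By (C2), each point is covered with weight at most $1$, and this weight is constant on each unit $A$. Give the missing weight to the piece on $A$ with $T(uv)=\max\{S(uv),f(uv)\}$. This proves statements 1 and 2.

**Covariances.** Fix a type. Let $d_v=\Pr_\tau[v\text{ deviates}]$ and $P_\tau=\sum_{v\in\Omega}d_v$. Define
$$\kappa_{uv}=\max_a\ \mathbb E\,\big|\mathrm{Cov}(I_{ua},I_{va}\mid\mathcal F)\big|.$$
We claim that
$$\sum_{u,v\in\Omega}\kappa_{uv}\le2\theta|\Omega|P_\tau.\tag{3}$$
Each term in the following argument involves at most $M+1$ labels, so it refers to a true distribution.

The variable $I_{va}$ takes its predicted value with probability at least $1-d_v$. So its mean lies in $[0,d_v]\cup[1-d_v,1]$, and its variance is at most $d_v$. Cover these two intervals by $2/\theta$ intervals of length $\theta d_v$.

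Along a leaf-to-root path, the events $I_{va}=1$ are nested. On each such path, keep one node for each of the short intervals that contains a mean. This gives a set $\mathcal A_v$ of at most $8K/\theta$ nodes, such that every node $a$ has some $b\in\mathcal A_v$ with $\Pr_\tau[I_{va}\ne I_{vb}]\le\theta d_v$.

Let
$$\Delta_{uv}=\sum_{b\in\mathcal A_v}\mathbb E\,\mathrm{Var}\big(\mathbb E[I_{vb}\mid\mathcal F,\text{ label of }u]\ \big|\ \mathcal F\big).$$
Replacing $I_{va}$ by $I_{vb}$ and applying Cauchy–Schwarz gives
$$\kappa_{uv}\le\theta d_v+\sqrt{d_u\Delta_{uv}}.$$

Let $\Psi_k$ be the expected value of $\sum_v\sum_{b\in\mathcal A_v}\mathrm{Var}(I_{vb}\mid\mathcal F)$ when exactly $k$ points are chosen. By the law of total variance,
$$\frac1{|\Omega|}\sum_{u,v}\Delta_{uv}=\frac1M\sum_{k<M}(\Psi_k-\Psi_{k+1})\le\frac{\Psi_0}{M}\le\frac{8KP_\tau}{\theta M}=\theta^2P_\tau.$$
A second application of Cauchy–Schwarz gives $\sum_{u,v}\sqrt{d_u\Delta_{uv}}\le\theta|\Omega|P_\tau$. This proves (3).

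**The error.** We have $\tilde y^W_{uv}(t)=y^W_{uv}(t)$ unless $f(uv)\le t<S(uv)$. Take a node $a$ at such a level, and fix $\mathcal F$.

If $S(uv)\ge h$, both points visit $a$ with probability $\pi_u(a)\pi_v(a)$. Otherwise let $\hat a$ be the ancestor of $a$ at level $S(uv)$, and put $\hat\pi=\pi_u(\hat a)=\pi_v(\hat a)$. Both points visit $a$ with probability $\pi_u(a)\pi_v(a)/\hat\pi$, read as $0$ if $\hat\pi=0$. This exceeds $\pi_u(a)\pi_v(a)$ by at most
$$\hat\pi(1-\hat\pi)=\mathrm{Cov}(I_{u\hat a},I_{v\hat a}\mid\mathcal F).$$

After averaging over $\mathcal F$, the probability that both visit $a$ is thus within $2\kappa_{uv}$ of $\Pr_\tau[I_{ua}=I_{va}=1]$. A level has at most $4K$ nodes, so the type contributes at most $8Kz_\tau\kappa_{uv}$ to $\mathsf{err}^W_{uv}$. By (2), (3) and (C5), the total error is at most
$$16K\theta\cdot24K^3\cdot288K^2Z=O(Z/q).\qquad∎$$

## 6 $(2+\varepsilon)$ Approximation

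The algorithm computes $T_0$ and solves the relaxation for all $q$ offsets. It keeps a feasible solution of least value, which is at most $\mathsf{OPT}$ by Lemma 5.1. It then calls the following procedure on the root window, with $Y=V$.

> **Algorithm 1: Round$(W,Y)$**, for $W=(G,h,s)$ and $Y\subseteq G$.
>
> 1. Set $U(uv)=h$ for all pairs in $Y$, and mark all points of $Y$ unassigned.
> 2. While some point is unassigned:
>    * Draw a piece $(X,T)$ of $W$ in proportion to its weight.
>    * Apply Lemma 4.1 to $T$ restricted to $X\cap Y$, with $\alpha=0$ and $g_{uv}(t)=\gamma(y_{uv}(T(uv)))$. Let $T'$ be the result.
>    * Set $U=T'$ on the unassigned points of $X\cap Y$, and mark them assigned.
> 3. For each child $W'=(G',h',s')$, and each level-$h'$ cluster $Y'$ of $U$ restricted to $Y\cap G'$, replace $U$ on $Y'$ by Round$(W',Y')$.
> 4. Return $U$.

The conditions of Lemma 4.1 hold. If $T(uv)\le t$, then $g_{uv}(t)\ge\gamma(y_{uv}(t))$. A hostile pair $uw$ therefore has $g_{uw}(t)=1$. For such a pair, (1) gives $y_{uv}(t)+y_{vw}(t)\le1$, and hence $g_{uv}(t)+g_{vw}(t)\ge0$.

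There are at most $n$ calls per scale. By Lemma 5.2, each makes polynomially many draws in expectation.

**Lemma 6.1.** *Round$(W,Y)$ returns an ultrametric $U$ with $\min\{L,h\}\le U\le\min\{S,h\}$.*

*Proof.* After Step 2, $U$ is an ultrametric with $\max\{f(uv),\min\{L(uv),h\}\}\le U(uv)\le h$. If $S(uv)<h$, the two points share a unit and are assigned together. So $U(uv)\le\max\{S(uv),f(uv)\}$ for all pairs.

In Step 3, all distances inside $Y'$ equal $h'$. Each other point has a common distance, at least $h'$, to all of $Y'$. Substituting an ultrametric with values at most $h'$ therefore gives an ultrametric.

A replaced pair has $\min\{L(uv),h\}\le h'$, so its lower bound holds by induction. Finally, suppose $S(uv)<f(uv)$. By (W2) and the bound after Step 2, the pair lies in some $Y'$. Its upper bound then holds by induction. ∎

### 6.1 Surcharges

Fix a call Round$(W,Y)$ and a pair $uv$ in $Y$. Let $w$ be the weight of the pieces containing both points. The pieces containing at least one of them have weight $2-w$.

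The first such piece drawn decides the pair. If it contains only one endpoint, the distance stays $h$. A set of pieces of weight $x$, all containing both endpoints, supplies the deciding piece with probability
$$\frac{x}{2-w}\in[wx,\ x].\tag{4}$$
Note also that $w\ge\tilde y^W_{uv}(t)$ for every $t<h$.

Given $Y$, whether the repair of a piece cuts $uv$ depends only on that piece. Define the *surcharge* of $uv$ in this call as
$$\sum_{(X,T)\text{ whose repair cuts }uv}\mathrm{weight}(X,T)\cdot\gamma\big(y_{uv}(T(uv))\big).$$
By Lemma 4.1, the surcharges in each call have a nonnegative sum.

Let $\mathsf{charge}(uv)$ be the sum of all surcharges of $uv$, plus $1$ if the final output violates $uv$. Then
$$\mathsf{cost}(\text{output})\le\sum_{uv}\mathsf{charge}(uv).\tag{5}$$

### 6.2 Upper bounding the charge of each pair

**Lemma 6.2.** *For every pair, with an absolute implied constant,*
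$$\mathbb E[\mathsf{charge}(uv)]\le2\,\mathsf{lp}(uv)+O\Big(\sum_W(\mathsf{loss}^W_{uv}+\mathsf{err}^W_{uv})\Big).$$

*Proof.* We drop the subscript $uv$ and write $D$ for the target. In a window that the pair skips, it is never cut and is always passed on. We ignore those windows.

Let $W_1,\dots,W_k$ be the remaining windows containing the pair, with caps $\ell=h_1>\dots>h_k$. For $j<k$, its floor in $W_j$ is $h_{j+1}$. It reaches $W_{j+1}$ exactly when it reaches $W_j$ and Step 2 there gives it distance $h_{j+1}$.

Write $\tilde y_j=\tilde y^{W_j}$ and $\delta_j=\mathsf{loss}^{W_j}+\mathsf{err}^{W_j}$. By (C3),
$$\tilde y_j(t)\le y(t)+\delta_j\qquad(t<h_j).\tag{6}$$
All bounds below hold conditionally on any history in which the pair reaches the window in question.

**Claim A.** *The expected sum of the surcharges in $W_j,\dots,W_k$ is at most $\tilde y_j(h_j-1)\le1$.*

We use downward induction on $j$. Only pieces with $T(uv)<h_j$ matter. Consider one of weight $x$. If its repair cuts the pair, it contributes at most $x$, and it does not pass the pair on. Otherwise it contributes nothing in $W_j$, and it passes the pair on with probability at most $x$, by (4). The later surcharges then have expectation at most $1$. So each such piece contributes at most its weight, which proves the claim.

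**Claim B.** *If $h_j=D$, the expected charge from $W_j$ on is at most $2y(D-1)+2\delta_j$.*

The pair is violated only if it gets a distance below $h_j$ in $W_j$. By (4), this has probability at most $\tilde y_j(D-1)$. Adding the bound of Claim A and using (6) proves the claim.

If $D=\ell$, Claim B proves the lemma. Otherwise let $i$ be the last index with $D<h_i$. The pair is at home in $W_i$ and pending in $W_1,\dots,W_{i-1}$.

**The home window.** Put $m=\tilde y_i(D)$ and $a=\tilde y_i(D-1)$. The definition of the loss gives $|m-y(D)|\le\delta_i$. The pieces with $T(uv)=D$ have weight $m-a$. Let $c$ be the weight of those among them whose repair cuts the pair. We bound four contributions.

* By (4), the pair fails to get distance $D$ in $W_i$ with probability at most $1-m(m-a-c)$.
* Pieces with $T(uv)<D$ contribute at most $a$ in surcharges, including those in later windows. This is the argument of Claim A.
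* Pieces with $T(uv)=D$ contribute $c\,\gamma(y(D))$ to the surcharge in $W_i$.
* A piece with $T(uv)=d>D$ never passes the pair on. Its contribution is positive only if $y(d)<\frac12$, and is then at most $\gamma(y(D))$ times its weight. By (6), these pieces have total weight at most $(\frac12+\delta_i-m)_+$.

Since $\gamma$ is $4$-Lipschitz, Lemma 2.2 bounds the sum of the four contributions by
$$2(1-m+a)+O(\delta_i).$$

If $i<k$ and $h_{i+1}=D$, then $a=0$, and a pair that gets distance $D$ is passed on. Claim B adds at most $2y(D-1)+2\delta_{i+1}$. In all other cases a pair that gets distance $D$ keeps it, and $a\le y(D-1)+\delta_i$.

Either way, with $\delta_{k+1}=0$, the expected charge from $W_i$ on is at most
$$2\,\mathsf{lp}(uv)+O(\delta_i+\delta_{i+1}).\tag{7}$$

**The pending windows.** Let $j<i$. By the definition of the loss and (C3), both $\tilde y_j(h_{j+1})$ and $y(h_{j+1})$ are at least $1-\delta_j$. Hence $\gamma(y(h_{j+1}))\le-1+4\delta_j$.

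Let $c$ be the weight of the pieces with $T(uv)=h_{j+1}$ whose repair cuts the pair. Pieces with larger $T(uv)$ have weight at most $\delta_j$. So the surcharge in $W_j$ is at most $-c+5\delta_j$.

Put $\lambda=\tilde y_j(h_{j+1})$. By (4), the pair is passed on with probability at least $\lambda(\lambda-c)\ge1-c-2\delta_j$. Therefore the surcharge in $W_j$, plus the probability of stopping there with a violation, is at most $7\delta_j$.

The bound (7) is nonnegative, so we may add these bounds over all $j<i$ to it. This proves the lemma. ∎

### 6.3 Proof of Theorem 1.1

Lemma 6.1, applied to the root, shows that the output is feasible. Combining (5), Lemma 6.2, (C4) and Lemma 5.2 gives
$$\mathbb E[\mathsf{cost}(\text{output})]\le2\sum_{uv}\mathsf{lp}(uv)+O(Z/q)\le\big(2+O(1/q)\big)\,\mathsf{OPT}.$$
The last step uses Lemma 5.1 and $Z\le9\,\mathsf{OPT}$.

Choose $q=\lceil C/\varepsilon\rceil$ for a sufficiently large absolute constant $C$. Then the expected cost is at most $(2+\varepsilon)\,\mathsf{OPT}$, and the expected running time is $n^{\mathrm{poly}(K)}=n^{2^{O(1/\varepsilon)}}$. ∎
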